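# Lower Bounds for Block Updating When Full Gradients Are Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether updating only some components of the argument at each iteration can reduce the total number of component updates needed to minimize a smooth function on $\mathbb R^n$. The algorithm sees the full gradient at every iterate, chooses its own blocks, and pays only for the components that it changes. All results assume that $n$ exceeds a stated polynomial in the other parameters. For strongly convex functions with large condition number $\kappa$ and small relative accuracy $\epsilon$, deterministic algorithms need $\Theta(n\sqrt\kappa\log(1/\epsilon))$ updates, which is the cost of Nesterov's method with full updates. The same lower bound holds for randomized algorithms, even on quadratics, if only gradients are observed and these carry adversarial errors of a fixed relative size. For randomized algorithms with exact measurements we prove the weaker bound $\Omega(n\kappa^{1/3})$. For $L$-smooth nonconvex functions with initial gap $\Delta$, randomized algorithms with exact measurements need $\Theta(nL\Delta/\epsilon^2)$ updates to reach a small gradient norm $\epsilon$.

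## 1 Introduction

### 1.1 Brief Literature Review

Suppose $J:\mathbb R^n\to\mathbb R$ is smooth and strongly convex with condition number $\kappa$, and that $n$ is so large that rewriting the argument $\theta$ is expensive. Reddy and Vidyasagar [1] study iterations in which only a set $S(t)$ of components changes at time $t$. They describe this as a trade-off between memory calls and iterations. This raises the question of whether a good choice of blocks and directions can make the total $\sum_t|S(t)|$ smaller than it is with full updates. Two types of results bear on the question.

The first type counts gradient evaluations. In high dimension, reducing the error by a factor $\epsilon$ takes $\Theta(\sqrt\kappa\log(1/\epsilon))$ evaluations [2, 3]. Finding an $\epsilon$-stationary point of a smooth nonconvex function takes $\Theta(L\Delta/\epsilon^2)$ evaluations [4]. There are related bounds for randomized and parallel algorithms [5, 6, 7, 8]. These results do not distinguish a step that changes one component from a step that changes all of them. They therefore determine the number of component updates only to within a factor of $n$.

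The second type concerns coordinate and sparsified methods, such as random selection [9], greedy selection [10], and top-$k$ selection with memory [11]. Lower bounds are known for particular update orders [12, 13] and for oblivious linear iterations [14]. They are also known for compressed communication [15, 16], where the compressor is imposed on the algorithm and the algorithm may only use directions that it has already seen. We know of no earlier bound of order $n$ times the iteration complexity for an unrestricted algorithm that sees the whole gradient and selects its own blocks.

### 1.2 Contributions of the Present Paper

We prove such bounds. The table lists them up to constant factors. The conditions on the parameters, including the size of $n$, are given in Section 2.

| Objective | Algorithm | Measurements | Lower bound | Cost of full updates with exact gradients |
|---|---|---|---|---|
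| Strongly convex | Deterministic | Exact | $n\sqrt\kappa\log(1/\epsilon)$ | $n\sqrt\kappa\log(1/\epsilon)$ |
| Strongly convex quadratic | Randomized | Gradients with adversarial error of fixed relative size | $n\sqrt\kappa\log(1/\epsilon)$ | $n\sqrt\kappa\log(1/\epsilon)$ |
| Strongly convex, $\epsilon=1/4$ | Randomized | Exact | $n\kappa^{1/3}$ | $n\sqrt\kappa$ |
| Smooth nonconvex | Randomized | Exact | $nL\Delta/\epsilon^2$ | $nL\Delta/\epsilon^2$ |

There are two technical challenges. First, the classical hard functions for strongly convex minimization are quadratic, and with exact gradients a quadratic is easy here. Visiting the $n$ elementary unit vectors reveals the Hessian, so $3n$ updates suffice for every $\kappa$. Second, the usual hard functions hide a chain of directions $v_1,v_2,\ldots$, where progress along $v_j$ reveals $v_{j+1}$. A large change in a few components produces such progress cheaply.

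The main new device is to let the direction that unlocks $v_{j+1}$ differ from $v_j$. It is a vector $w_j$ with $\langle w_j,v_j\rangle=1$, chosen later so as to vanish on every component that the algorithm has changed in the meantime. Against randomized algorithms we use a different fact: a sparse move lies mostly outside the span of the hidden directions, and this outside part can be used to conceal the next direction.

Several ingredients are borrowed. The resisting oracle and the tridiagonal chain come from [2, 3]. Random directions with dead zones come from [4, 6], and the smoothed maximum of linear functions from [5, 7]. The penalty on leaving the hidden span is modeled on the wall function of [8]. The count behind the exponent $1/3$ follows the ball-oracle bound of [17]. The nonconvex chain and its cutoff adapt [4, 18], and Lemma 3 uses the restricted isometry argument of [19].

## 2 Lower Bound Theorems for Block Updating

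An *algorithm* starts at $\theta_0=0$ and produces iterates $\theta_1,\ldots,\theta_N$, the last of which is its answer. Before choosing $\theta_{t+1}$ it is told $J(\theta_t)$ and $\nabla J(\theta_t)$. Computation and auxiliary memory are free. Its *cost* is

$$
\sum_{t<N}|S(t)|,\qquad S(t):=\{i:\theta_{t+1,i}\ne\theta_{t,i}\}.
$$

The algorithm has *budget* $W$ if it always stops with cost at most $W$. We may assume that consecutive iterates differ, so that $N\le W$. The evaluation points of a finite-difference method count as iterates. Additive noise that is independent of $J$ can be simulated by a randomized algorithm.

Let $\mathcal C(\kappa)$ be the class of $1$-strongly convex functions with $\kappa$-Lipschitz gradient, and let $J^*=\inf J$. We call $\theta$ an *$\epsilon$-solution* if

$$
J(\theta)-J^*\le\epsilon\,(J(0)-J^*).
$$

This notion is unchanged when $J$ is multiplied by a positive constant. Throughout, $c$ and $C$ denote small and large positive absolute constants, which may change from line to line.

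**Theorem 1.** *Suppose $\kappa\ge C$, $0<\epsilon\le c$, and $n/\log n\ge C\kappa^3\log^2(1/\epsilon)$. For every deterministic algorithm with budget*

$$
W\le c\,n\sqrt\kappa\,\log(1/\epsilon),
$$

*there is a $J\in\mathcal C(\kappa)$ on which its answer is not an $\epsilon$-solution.*

Nesterov's method finds an $\epsilon$-solution in $O(\sqrt\kappa\log(1/\epsilon))$ steps [3], and each step can be spread over $\lceil n/k\rceil$ iterations that change at most $k$ components each. This determines the trade-off for every block size.

**Corollary 1.** *Under the hypotheses of Theorem 1, let $1\le k\le n$. Among deterministic algorithms with $|S(t)|\le k$ for all $t$, the optimal worst-case number of iterations on $\mathcal C(\kappa)$ is $\Theta((n/k)\sqrt\kappa\log(1/\epsilon))$.*

The remaining theorems allow randomization.

**Theorem 2.** *Let $0<\alpha\le1$. Suppose the algorithm is told only a vector $g_t$ satisfying*

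$$
\|g_t-\nabla J(\theta_t)\|\le\alpha\|\nabla J(\theta_t)\|. \tag{1}
$$

*Suppose $\kappa\ge C$, $0<\epsilon\le c$, and $n\ge C\alpha^{-2}\sqrt\kappa\log(1/\epsilon)$. For every randomized algorithm with budget*

$$
W\le\frac{c\,\alpha^2}{\log(2/\alpha)}\,n\sqrt\kappa\,\log(1/\epsilon),
$$

*there are a quadratic $J\in\mathcal C(\kappa)$ and a rule choosing $g_t$ from $\theta_0,\ldots,\theta_t$ subject to (1), such that with probability at least $3/4$ the answer is not an $\epsilon$-solution.*

In the next two theorems the measurements are again exact.

**Theorem 3.** *Suppose $\kappa\ge C$ and $n/\log n\ge C\kappa^3$. For every randomized algorithm with budget $W\le cn\kappa^{1/3}$, there is a $J\in\mathcal C(\kappa)$ such that with probability at least $3/4$ the answer is not a $\frac14$-solution.*

**Theorem 4.** *Let $L,\Delta,\epsilon>0$ satisfy $L\Delta/\epsilon^2\ge C$ and $n/\log n\ge CL\Delta/\epsilon^2$. For every randomized algorithm with budget $W\le cnL\Delta/\epsilon^2$, there is a $C^\infty$ function $J$ with $L$-Lipschitz gradient and $J(0)-J^*\le\Delta$, such that $\|\nabla J(\theta_N)\|>\epsilon$ with probability at least $3/4$.*

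Gradient descent with step size $1/L$ matches Theorem 4 up to a constant factor.

## 3 Proofs

### 3.1 Some Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_0$ for the number of nonzero components, and $\mathbb R^S$ for the space of vectors supported on $S$. We use three standard facts [20, 21].

- **(F1)** If $u\sim N(0,I_n/n)$ and $f$ is $1$-Lipschitz, then $f(u)$ lies at least $t$ below its median with probability at most $e^{-nt^2/2}$. The same holds above the median.
- **(F2)** If $v$ is uniform on the unit sphere of a $d$-dimensional space and $e$ is a unit vector, then $\Pr\{\langle v,e\rangle\ge t\}\le e^{-dt^2/2}$.
- **(F3)** That sphere has a $\frac14$-net with at most $9^d$ points. The norm of a bilinear form is at most twice its maximum over a pair of such nets.

The first lemma provides a nearly quadratic term that vanishes wherever $\theta$ is nearly orthogonal to a given direction.

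**Lemma 1.** *Let $0<\delta\le1$, $r>0$, $\|a\|\le9$ and $\langle a,m\rangle=0$. Define*

$$
\rho(\theta)=\sqrt{r^2+(\|\theta-m\|-r)_+^2},\qquad
\Psi(\theta;a,m,r)=\tfrac12\big(\langle a,\theta\rangle-\delta\rho(\theta)\big)_+^2 .
$$

*(i) If $\langle a,\theta\rangle\le\frac23\delta\|\theta-m\|$, then $\Psi$ vanishes near $\theta$.*

*(ii) If $\|\theta-m\|\le r$, then $\nabla\Psi(\theta)=(\langle a,\theta\rangle-\delta r)_+\,a$.*

*(iii) $\nabla\Psi$ is Lipschitz, and almost everywhere $\nabla^2\Psi$ is within $32\delta$ of either $0$ or $aa^\top$.*

*Proof.* We have $\rho>0$, $\rho\ge\|\theta-m\|/\sqrt2$ and $\|\nabla\rho\|\le1$. Since $2/3<1/\sqrt2$, (i) follows. On the ball in (ii), $\rho=r$ and $\nabla\rho=0$, which gives (ii).

The function $\rho^2/2$ is a constant plus half the squared distance to a ball, so its Hessian lies between $0$ and $I_n$ almost everywhere. Hence $\rho\nabla^2\rho=\nabla^2(\rho^2/2)-\nabla\rho\nabla\rho^\top$ has norm at most one. Put $g=\langle a,\theta\rangle-\delta\rho$, so that $g\le9\sqrt2\,\rho$. The gradient $\nabla\Psi=g_+\nabla g$ is locally Lipschitz and vanishes where $g\le0$. Almost everywhere on $\{g>0\}$,

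$$
\nabla^2\Psi=(a-\delta\nabla\rho)(a-\delta\nabla\rho)^\top-\delta g\nabla^2\rho .
$$

This is within $18\delta+\delta^2+9\sqrt2\,\delta\le32\delta$ of $aa^\top$. $\square$

The next lemma is the key to Theorem 1. Note that $v$ is chosen before $S$ is known.

**Lemma 2.** *Let $0<\eta\le1$ and $n/\log n\ge C\eta^{-2}$. Let $E$ be a subspace of dimension at most $n/20$, and let $X$ be a set of at most $n^2$ points. Then there is a unit vector $v\perp E$ with the following property. For every $S$ with $|S|\le n/400$, there is a $w\perp E+\mathbb R^S$ such that*

$$
\langle w,v\rangle=1,\qquad\|w\|\le8,\qquad
|\langle v,x\rangle|,\ |\langle w,x\rangle|\le\eta\operatorname{dist}(x,E)\quad\forall x\in X .
$$

*Proof.* By projecting, discarding zero vectors and normalizing, we may assume that $X$ consists of unit vectors in $E^\perp$. It suffices to treat sets with $|S|=\lfloor n/400\rfloor$, and there are at most $(400e)^{n/400}\le e^{n/50}$ of them. Let $u\sim N(0,I_n/n)$, and define

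$$
Z=\Big\{\sum_{x\in X}\lambda_xx:\ \sum_x|\lambda_x|\le2/\eta\Big\},\qquad
D_S(u)=\operatorname{dist}(u,\,Z+E+\mathbb R^S).
$$

Fix $S$, and let $u'$ be the projection of $u$ onto $(E+\mathbb R^S)^\perp$, a space of dimension at least $0.9n$. With probability greater than $1/2$, we have $\|u'\|\ge3/4$ and $|\langle u',x\rangle|\le\eta/16$ for all $x\in X$. On this event, testing against $u'/\|u'\|$ gives $D_S(u)\ge\frac34-\frac16>\frac12$. Thus the median of $D_S(u)$ is at least $1/2$, and (F1) gives $\Pr\{D_S(u)\le1/4\}\le e^{-n/32}$.

By a union bound we can fix $u$ such that $D_S(u)>1/4$ for all $S$, $|\langle u,x\rangle|\le\eta/2$ for all $x\in X$, and the projection of $u$ onto $E^\perp$ has norm $\nu\in[\frac12,2]$. Let $v$ be this projection divided by $\nu$. Then $|\langle v,x\rangle|\le\eta$ on $X$.

Given $S$, separate $u$ from the closed convex set $Z+E+\mathbb R^S$. This yields a unit vector $e\perp E+\mathbb R^S$ with

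$$
\langle e,u\rangle\ge\tfrac14+\tfrac2\eta\max_{x\in X}|\langle e,x\rangle| .
$$

The vector $w=\nu e/\langle e,u\rangle$ has the required properties. $\square$

In the next two lemmas and in Sections 3.3–3.5, $v_1,\ldots,v_T$ is a uniformly random orthonormal family. We write $y_j(\theta)=\langle v_j,\theta\rangle$ and $y_{>k}=(y_{k+1},\ldots,y_T)$. We let $P$ be the projection onto the orthogonal complement of $v_1,\ldots,v_T$. Given $\omega,\eta\in(0,1]$, put $p=c\,\omega^2/\log(2/\omega)$. We call a point $b$ *$k$-blind* if

$$
\|y_{>k}(\theta)\|\le\omega\|P\theta\|\quad\text{whenever }\|\theta-b\|_0\le pn, \tag{2}
$$

$$
|y_l(b)|\le\eta\|Pb\|\quad\text{for all }l>k. \tag{3}
$$

**Lemma 3.** *Suppose $n\ge CT/\omega^2$, $0\le k<T$, and $b$ is determined by $v_1,\ldots,v_k$. Then (2) fails with probability at most $e^{-n\omega^2/128}$. The probability that (2) holds and (3) fails is at most $2Te^{-n\eta^2/16}$.*

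*Proof.* Condition on $v_1,\ldots,v_k$, and let $\Pi$ project onto their orthogonal complement, which has dimension at least $n/2$. For $|S|=\lfloor pn\rfloor$, the space $F_S=\Pi(\mathbb Rb+\mathbb R^S)$ has dimension at most $pn+1$. Consider the bilinear form $\langle e,\sum_{l>k}z_lv_l\rangle$, where $e\in F_S$ and $z\in\mathbb R^{T-k}$. By (F2) and (F3), the probability that its norm exceeds $\omega/2$ for some $S$ is at most

$$
(e/p)^{pn}\,9^{pn+1+T}\,e^{-n\omega^2/64}\le e^{-n\omega^2/128}.
$$

Outside this event, every $\theta$ in (2) satisfies

$$
\|y_{>k}(\theta)\|\le\tfrac\omega2\|\Pi\theta\|\le\tfrac\omega2\big(\|P\theta\|+\|y_{>k}(\theta)\|\big),
$$

which gives (2). Next, (2) implies $\|\Pi b\|\le2\|Pb\|$. By (F2), each event $|y_l(b)|>\frac\eta2\|\Pi b\|$ has probability at most $2e^{-n\eta^2/16}$. $\square$

**Lemma 4.** *Suppose $\eta\le\omega$ and $n\ge C(\omega^{-2}T+\eta^{-2}\log n)$. Let $J_1,\ldots,J_T$ be differentiable functions, with $J_k$ determined by $v_1,\ldots,v_k$. Call $\theta$ $k$-settled if $J_l=J_k$ near $\theta$ for all $l\ge k$. Let $1\le d\le T-2$, and suppose that for $d<k<T$,*

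$$
\theta\text{ is }k\text{-blind},\quad b\text{ is }(k-d)\text{-blind},\quad\|\theta-b\|_0\le pn
\quad\Longrightarrow\quad\theta\text{ is }k\text{-settled}. \tag{4}
$$

*Then for every randomized algorithm with budget $pn\lfloor(T-2)/d\rfloor$, there is a choice of $v_1,\ldots,v_T$ for which its answer on $J_T$ satisfies $|y_T(\theta_N)|\le\eta\|P\theta_N\|$ with probability at least $3/4$.*

*Proof.* Fix the random seed of the algorithm. Its run on $J_k$ has at most $n^2$ iterates, and these are determined by $v_1,\ldots,v_k$. By Lemma 3 and a union bound, with probability at least $3/4$, for every $k<T$ all iterates of the run on $J_k$ are $k$-blind. Assume this event.

In the run on $J_T$, let $t_k$ be the first time at which the iterate is not $k$-settled, with $t_k=\infty$ if there is none. The times $t_k$ are nondecreasing in $k$. Up to and including time $t_k$, the iterates agree with those of the run on $J_k$, so they are $k$-blind. Therefore, if $d<k<T$ and $t_k<\infty$, then (4) gives $\|\theta_{t_k}-\theta_{t_{k-d}}\|_0>pn$.

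Take $k=1+d\lfloor(T-2)/d\rfloor<T$. If $t_k$ were finite, summing these inequalities would exceed the budget. Hence the answer is $k$-blind, and (3) gives the stated inequality. Averaging over the seed and then fixing $v_1,\ldots,v_T$ completes the proof. $\square$

### 3.2 Proof of Theorem 1

*Proof.* Define

$$
s=\sqrt{2000/\kappa}\le\tfrac12,\qquad q=1-s,\qquad
K=\Big\lfloor\frac{\log(1/\epsilon)}{8s}\Big\rfloor,\qquad T=K+\lceil1/s\rceil . \tag{5}
$$

Since $q\ge e^{-2s}$ and $\lceil1/s\rceil\le2/s$, we have

$$
\sum_{j=K+1}^Tq^{2j}\ge e^{-8}\sqrt\epsilon/s . \tag{6}
$$

It suffices to treat the budget $Kn/400$. Put

$$
\mu=\frac{s^2}{200},\qquad\delta=\frac{\mu}{128T},\qquad R=\sqrt{2/s},\qquad h=\frac{q(\mu+\delta R)}s .
$$

Then $\delta R\le\mu$ and $h\le s/100$.

**The form of the function.** We will choose unit vectors $v_j$ and vectors $w_j$, for $1\le j\le T$, with $\langle w_j,v_j\rangle=1$ and $\|w_j\|\le8$. Pairs with different indices will be orthogonal. Thus $a_j:=w_j-v_j$ is orthogonal to $v_j$, and $\|a_j\|^2\le63$. Set $v_{T+1}=0$, and define

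$$
m_j=\sum_{i<j}q^i\Big(v_i-\frac{h\,a_i}{1+\mu}\Big),\qquad
\gamma_j=\frac h{1-q\,1_{\{j<T\}}-\delta R-h\|a_j\|^2/(1+\mu)} .
$$

The denominator of $\gamma_j$ is at least $s-\mu-0.63s\ge0.36s$, so $0<\gamma_j\le1/36$. Let

$$
A_j(\theta)=\Psi(\theta;v_j,m_j,Rq^j),\qquad B_j(\theta)=\Psi(\theta;w_j-v_{j+1},m_j,Rq^j),
$$

$$
J(\theta)=\frac{1+\mu}2\|\theta\|^2-h\langle v_1,\theta\rangle-\sum_{j=1}^TA_j(\theta)+\sum_{j=1}^T\gamma_jB_j(\theta). \tag{7}
$$

By orthogonality, $\sum_jv_jv_j^\top\le I_n$ and $\sum_j(w_j-v_{j+1})(w_j-v_{j+1})^\top\le130I_n$. The errors in Lemma 1(iii) add up to at most $64T\delta=\mu/2$. Hence $\frac\mu2I_n\le\nabla^2J\le5I_n$ almost everywhere. Since $10/\mu=\kappa$, the function $2J/\mu$ belongs to $\mathcal C(\kappa)$. We ignore this fixed scale factor.

**The minimizer.** Let $\theta^*=m_{T+1}$. For each $j$,

$$
\|\theta^*-m_j\|^2\le(1+63h^2)\sum_{i\ge j}q^{2i}\le R^2q^{2j}.
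$$

So Lemma 1(ii) applies at $\theta^*$. Together with the definition of $\gamma_j$, it gives

$$
\nabla A_j(\theta^*)=(1-\delta R)q^jv_j,\qquad\gamma_j\nabla B_j(\theta^*)=hq^j(v_j+a_j-v_{j+1}).
$$

In $\nabla J(\theta^*)$ the terms in $a_j$ cancel, and the coefficient of $v_j$ is $q^j(\mu+\delta R+h-h/q)=0$. Thus $\theta^*$ is the minimizer. Since $\nabla J(0)=-hv_1$, convexity gives

$$
J(0)-J^*\le h\langle v_1,\theta^*\rangle\le s/100 . \tag{8}
$$

**Choosing the vectors.** Divide the run into stages. Stage $1$ begins at $b_1=\theta_0$. Stage $j$ begins at an iterate $b_j$, and continues as long as at most $n/400$ distinct components have been changed since $b_j$. The first iterate that violates this condition is $b_{j+1}$. Let $S_j$ be the set of components changed between iterates of stage $j$, so that $|S_j|\le n/400$.

When $b_j$ is presented, apply Lemma 2 with $\eta=\delta/3$, with $X$ the set of all iterates so far, and with

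$$
E_j=\operatorname{span}\big(\{v_i,w_i:i<j\}\cup\{b_j\}\big).
$$

The hypothesis on $n$ permits this, because $1/\delta\le C\kappa^{3/2}\log(1/\epsilon)$. The lemma supplies $v_j$ at once. When stage $j$ ends, it supplies $w_j$ for the set $S_j$, and we then go on to choose $v_{j+1}$.

During stage $j$, answer using (7) with only the terms $A_i$ for $i\le j$ and $B_i$ for $i<j$. These terms are already determined. After the algorithm stops, choose the remaining vectors in the same way, taking $b_i=0$ and $S_i=\emptyset$ for the stages that were never reached.

We check that these answers agree with the final $J$. Let $\theta$ be an iterate of stage $j$. Since $\theta\in b_j+\mathbb R^{S_j}$, we have $\langle w_j,\theta\rangle=0$. Since $m_i$ belongs to both $E_i$ and $E_{i+1}$, Lemma 2 shows that the quantities

$$
|\langle v_i,\theta\rangle|\ \ (i>j),\qquad|\langle w_i,\theta\rangle|\ \ (i>j),\qquad|\langle v_{i+1},\theta\rangle|\ \ (i\ge j)
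$$

are each at most $\frac\delta3\|\theta-m_i\|$. By Lemma 1(i), every omitted term vanishes near $\theta$. The algorithm is deterministic, so its run on $J$ is the run just constructed.

**The error of the answer.** Passing from $b_j$ to $b_{j+1}$ costs more than $n/400$. Hence $\theta_N$ lies in one of the first $K$ stages. Put $\xi=\|\theta_N-\theta^*\|$. For $i>K$ we have $|\langle v_i,\theta_N\rangle|\le\frac\delta3(\xi+Rq^i)$, and so

$$
\langle v_i,\theta^*-\theta_N\rangle\ge q^i/2-\delta\xi .
$$

Because $\delta\sqrt T\le1$, this gives $2\xi\ge\frac12\big(\sum_{i=K+1}^Tq^{2i}\big)^{1/2}$. By strong convexity, (6) and (8),

$$
J(\theta_N)-J^*\ge\frac\mu4\xi^2\ge cs\sqrt\epsilon\ge c\sqrt\epsilon\,(J(0)-J^*).
$$

For small $\epsilon$, this exceeds $\epsilon(J(0)-J^*)$. $\square$

### 3.3 Proof of Theorem 2

*Proof.* Keep $s,q,K,T$ from (5), and now put $\mu=s^2/q$ and $\omega=\alpha/3$. It suffices to treat the budget $Kpn$. Define

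$$
J(\theta)=\frac12\|P\theta\|^2+\frac\mu2\|\theta\|^2-sy_1+\frac12\sum_{j<T}(y_j-y_{j+1})^2+\frac s2y_T^2 .
$$

Its Hessian lies between $\mu I_n$ and $(4+\mu)I_n$, so $J/\mu\in\mathcal C(\kappa)$. Direct substitution shows that the minimizer is $\theta^*=\sum_jq^jv_j$, and that $J(0)-J^*=sq/2$. With $V=[v_1\cdots v_T]$, we can write

$$
\nabla J(\theta)=(1+\mu)\theta-sv_1+VBV^\top\theta,
$$

where $B$ is a fixed tridiagonal matrix with entries in $[-1,1]$.

Let $G_j(\theta)$ be the same expression with all rows and columns of $B$ beyond the $j$-th set to zero. It is determined by $v_1,\ldots,v_j$, and

$$
\|G_j(\theta)-\nabla J(\theta)\|\le3\|y_{>j-1}(\theta)\|,\qquad\|\nabla J(\theta)\|\ge\|P\theta\| . \tag{9}
$$

Define stages as in Section 3.2, with $pn$ in place of $n/400$. There are at most $K$ stages. In stage $j$, return $G_j(\theta_t)$ if it satisfies (1), and return the exact gradient otherwise.

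Fix the seed, and consider the auxiliary run in which $G_j$ is always returned in stage $j$. In that run, $b_j$ is determined by $v_1,\ldots,v_{j-1}$. By Lemma 3, with probability at least $1-Ke^{-n\omega^2/128}\ge3/4$, every $b_j$ satisfies (2) with $k=j-1$. On this event, (9) shows that every auxiliary answer satisfies (1), so the two runs coincide. Moreover $\|y_{>K}(\theta_N)\|\le\|P\theta_N\|$, and hence

$$
\|\theta_N-\theta^*\|^2\ge\|y_{>K}(\theta_N)\|^2+\|y_{>K}(\theta^*-\theta_N)\|^2\ge\frac12\sum_{j=K+1}^Tq^{2j}.
$$

By (6), $J(\theta_N)-J^*\ge cs\sqrt\epsilon$, which exceeds $\epsilon(J(0)-J^*)$ for small $\epsilon$. Finally, average over the seed and fix $V$. $\square$

### 3.4 Proof of Theorem 3

*Proof.* Put $T=\lfloor\sqrt\kappa/6\rfloor$, $\mu=1/(25T^2)$, $\delta=1/(425T^3)$ and $\sigma(u)=\sqrt{1+u/T}$. For $k\le T$, define

$$
U_k(z)=\frac{1+32T\delta}2\|z\|^2-\sum_{j\le k}\Psi(z;v_j,0,1),
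$$

$$
F_k(z)=\max_{j\le k}\big\{U_k(z)-j\sigma(U_k(z))-y_j(z)\big\},
$$

$$
J_k(\theta)=\min_z\Big\{F_k(z)+\frac12\|\theta-z\|^2\Big\}+\frac\mu2\|\theta\|^2 .
$$

By Lemma 1(iii), $U_k$ is convex. Also $U_k(z)\ge\frac12\|Pz\|^2$. On $[0,\infty)$, the function $u-j\sigma(u)$ is convex with derivative in $[\frac12,1]$, so $F_k$ is convex. The Moreau envelope of a convex function is convex with $1$-Lipschitz gradient. Hence $J:=J_T$ satisfies $J/\mu\in\mathcal C(\kappa)$.

We verify (4) with $\omega=1$, $\eta=\delta/2$ and $d=2+\lceil4T^{1/3}\rceil$. Let $\theta$ and $b$ be as in (4), and let $z$ attain the minimum in $J_k(\theta)$. Put $g_j=(y_j(z)-\delta\rho(z))_+$. Since $\nabla\rho(z)$ is $z$ times a number in $[0,1/\rho(z)]$, we have

$$
\nabla U_k(z)=Az-\sum_{j\le k}g_jv_j\qquad\text{for some }A\in[1,2].
$$

The optimality condition for $z$ therefore gives a number $\lambda\in[\frac12,1]$ and a probability vector $\pi$ such that

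$$
\theta=(1+\lambda A)z-\sum_{j\le k}(\lambda g_j+\pi_j)v_j . \tag{10}
$$

Write $\bar\sigma=\sigma(U_k(z))\ge1$. By (10),

$$
\bar\sigma^2>\frac{\|Pz\|^2}{2T}\ge\frac{\|P\theta\|^2}{18T},\qquad
y_j(\theta)\ge y_j(z)-1\ \text{ if }j\le k\text{ and }y_j(z)\ge0 . \tag{11}
$$

By (3) and (10), we also have $|y_l(z)|\le\frac\delta2\|Pz\|\le\bar\sigma$ for $l>k$. Lemma 1(i) then shows that $U_l=U_k$ near $z$ for all $l\ge k$.

Suppose that, for some $l>k$, the term $U_k(z)-l\bar\sigma-y_l(z)$ is at least $F_k(z)$. Then for all $j\le k$,

$$
y_j(z)\ge y_l(z)+(l-j)\bar\sigma\ge(k-j)\bar\sigma .
$$

By (11), $y_j(\theta)\ge(k-j-1)\bar\sigma$. Consequently

$$
\|y_{>k-d}(\theta)\|^2\ge\bar\sigma^2(d-2)^3/3>\|P\theta\|^2,
$$

which contradicts (2) for $b$. Hence $F_l=F_k$ near $z$ for all $l\ge k$. The minimizer $z$ depends continuously on $\theta$, and a local minimum of a convex function is global. So $J_l=J_k$ near $\theta$, which proves (4).

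Since $pn\lfloor(T-2)/d\rfloor\ge cn\kappa^{1/3}$, Lemma 4 provides a function for which $|y_T(\theta_N)|\le\|P\theta_N\|$ with probability at least $3/4$. From $\sigma(u)\le1+u/(2T)$ we get $F_T(z)\ge\frac14\|Pz\|^2-T-y_T(z)$. On the above event, therefore,

$$
J(\theta_N)\ge\tfrac16\|P\theta_N\|^2-y_T(\theta_N)-T-\tfrac12\ge-T-2\ge-2T .
$$

Now let $z^\circ=5T\sum_jv_j$. Then $U_T(z^\circ)\le400\delta T^4+25\delta T^{7/2}\le T$, and so

$$
J^*\le J(z^\circ)\le T-5T+T/2\le-3T .
$$

Since $J(0)\le0$, it follows that $J(\theta_N)-J^*\ge\frac13|J^*|\ge\frac13(J(0)-J^*)$. $\square$

### 3.5 Proof of Theorem 4

*Proof.* Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Put $\phi(y)=1+\tanh y$ and $g(y)=y^2\chi(2y)$. Let $\lambda$ be a small and $M$ a large absolute constant, both chosen below. The constants $C$ in the estimates that determine them do not depend on $\lambda$ or $M$. Define

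$$
A_j=\sum_{i=j}^Tg(y_i),\qquad D=1+\|\theta\|^2-A_1,\qquad
\Gamma_j=\chi\Big(\frac{A_j}{\lambda D}\Big),\qquad e_j=\chi(y_j)\phi(y_{j+1}),
$$

$$
H=\phi(y_1)+\sum_{j<T}\Gamma_je_j,\qquad
\zeta=1-\chi\Big(\frac{\|\theta\|^2}{MT}\Big),\qquad J=\tfrac12\|\theta\|^2-\zeta H .
$$

Note that $D\ge1+\|P\theta\|^2$ and $0\le H\le2T$. In particular $J(0)-J^*\le2T$.

**Smoothness.** At a given point, derivatives of $\Gamma_j$ contribute to the derivatives of $H$ only for $j$ in

$$
I=\{j<T:\ y_j>\tfrac14,\ \ \tfrac14\lambda D<A_j<\tfrac12\lambda D\}.
$$

If $I$ is nonempty, then $A_{\min I}\ge|I|/16$. Hence $|I|\le8\lambda D$. The functions $A_j$ and $D$ are nonnegative with uniformly bounded Hessians, so $\|\nabla A_j\|\le C\sqrt{A_j}$ and $\|\nabla D\|\le C\sqrt D$. It follows that for $j\in I$,

$$
\|\nabla\Gamma_j\|\le C(\lambda D)^{-1/2},\qquad\|\nabla^2\Gamma_j\|\le C(\lambda D)^{-1}.
$$

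Each $e_j$ is bounded, has bounded derivatives, and involves only $y_j$ and $y_{j+1}$. Therefore

$$
\|\nabla^2H\|\le C+C\sqrt{|I|/(\lambda D)}+C|I|/(\lambda D)\le C .
$$

Similarly, the vector $u:=\sum_je_j\nabla\Gamma_j$ satisfies $\|u\|^2\le C|I|$, and $\|\nabla H\|\le C\sqrt T$. It follows that $\|\nabla(\zeta H)\|\le C\sqrt T$, and that $\|\nabla^2J\|\le L_0$ for an absolute constant $L_0$. Choose $M$ so that $\|\nabla J\|\ge1$ whenever $\|\theta\|^2\ge MT/4$.

**Points with small gradient.** We claim that

$$
\|\nabla J(\theta)\|\le\tfrac18\quad\Longrightarrow\quad\|\theta\|^2<MT/4\ \text{ and }\ y_T(\theta)\ge\tfrac12 . \tag{12}
$$

The first conclusion holds by the choice of $M$, and it gives $\nabla J=\theta-\nabla H$. Suppose the second fails, and let $j$ be the first index with $y_j<\frac12$.

We first show that $\Gamma_{j-1}=1$ if $j>1$. Let $P'$ project onto the sum of the range of $P$ and the span of those $v_l$ with $y_l<\frac14$. All such $l$ satisfy $l\ge j$. We have $D\le1+\|P'\theta\|^2$, and

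$$
P'\theta=P'\nabla J+P'u+\sum_{l:\,y_l<1/4}\Gamma_{l-1}\chi(y_{l-1})\phi'(y_l)\,v_l .
$$

The last sum has at most $16A_{j-1}$ nonzero coefficients, each at most one. So

$$
D\le1+3\big(\tfrac1{64}+C\lambda D+16A_{j-1}\big).
$$

Since $A_{j-1}\ge\frac14$, for small $\lambda$ this gives $D\le108A_{j-1}$, and then $\Gamma_{j-1}=1$.

Whether or not $j>1$, we now have

$$
\langle\nabla J,v_j\rangle\le y_j-\phi'(y_j)-\langle u,v_j\rangle\le-\tfrac14-\langle u,v_j\rangle .
$$

Here we used $\phi'\ge\frac34$ on $[-\frac12,\frac12]$. The function $g$ is nondecreasing, so $\langle\nabla A_l,v_j\rangle\ge0$ and $\langle\nabla D,v_j\rangle\le2y_j\le1$. Thus $\langle\nabla\Gamma_l,v_j\rangle\ge-C/D$ for $l\in I$, and $\langle u,v_j\rangle\ge-C\lambda$. For small $\lambda$ this contradicts $\|\nabla J\|\le\frac18$, which proves (12).

**Applying Lemma 4.** Define $J_k$ by replacing $T$ with $k$ in the sums for $A_j$ and $H$. Take $d=1$, $\omega=\sqrt\lambda/2$ and $\eta=1/(16\sqrt{MT})$, and let $\theta$ and $b$ be as in (4).

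If $\|\theta\|^2>MT/2$, then $\zeta$ vanishes near $\theta$, and $\theta$ is $k$-settled. Otherwise (3) gives $y_l(\theta)\le\frac1{16}$ for $l>k$, so $g(y_l)$ and $\chi(y_l)$ vanish near $\theta$. By (2) for $b$,

$$
A_k\le y_k^2\le\tfrac\lambda4\|P\theta\|^2<\tfrac14\lambda D .
$$

So $\Gamma_k$ also vanishes near $\theta$, and $\theta$ is $k$-settled. This proves (4).

By Lemma 4 and (12), for every algorithm with budget $cnT$ there is a choice of directions for which $\|\nabla J(\theta_N)\|>\frac18$ with probability at least $3/4$. To finish, take

$$
T=\Big\lfloor\frac{L\Delta}{128L_0\epsilon^2}\Big\rfloor,\qquad a=\frac{8L_0\epsilon}L,
$$

and replace $J(\theta)$ by $(La^2/L_0)J(\theta/a)$. Rescaling the argument does not change the cost. The new function has an $L$-Lipschitz gradient and initial gap at most $\Delta$, and the threshold $\frac18$ becomes $\epsilon$. $\square$

## 4 Conclusions

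In this paper, we have bounded from below the total number of component updates needed for smooth optimization in high dimension. Block updating improves on full updating by at most a constant factor in the worst case, both for deterministic algorithms on strongly convex functions and for randomized algorithms on nonconvex functions. This does not conflict with the known gains of coordinate methods under additional structure, such as small coordinatewise Lipschitz constants [9].

For randomized algorithms with exact measurements of a strongly convex function, our result is not tight. At constant accuracy the cost lies between $cn\kappa^{1/3}$ and $Cn\sqrt\kappa$. Theorem 2 shows that any improvement on the order $n\sqrt\kappa$ at small fixed accuracy could not survive adversarial gradient errors of fixed relative size. It is also open whether the dimension required in Theorem 1 can be reduced.
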